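\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EF}{\mathbb{E}_{\mathrm{F}}}
\newcommand{\EB}{\mathbb{E}_{\mathrm{B}}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\PF}{\mathrm{P}_{\mathrm{F}}}
\newcommand{\PB}{\mathrm{P}_{\mathrm{B}}}

\title{Ancestral Reinforcement Learning without Population Dynamics:\\ A Short Proof of the Gradient Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ancestral Reinforcement Learning (ARL), introduced by Nakashima and Kobayashi, selects agents by their exponentiated reward and lets each child imitate its parent.
Its main theorem says that, in a large population, imitation follows the gradient of the population fitness on average.
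The original proof passes through a law of large numbers and the limiting dynamics of the whole population.
We give a proof that needs neither.
Once the total fitness of the parent's competitors is fixed, Bayes' rule gives the mean update exactly, and the theorem is the limit of this formula as that total grows.
For bounded rewards, the argument allows all $N$ agents to have different policies and gives an error of sharp order $1/N$.
We also obtain the companion Bellman equation by dividing two probabilities, with no variational principle.
Both proofs cover the stochastic environments of the original paper.
\end{abstract}

\section{Introduction}

Reinforcement Learning (RL) can use a population of agents either to estimate a gradient, as zeroth-order optimization does, or to keep many policies in play, as genetic algorithms do.
Nakashima and Kobayashi~\cite{NK24} designed ARL to do both.
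Each agent runs one episode, parents are drawn with probability proportional to $e^{\beta R}$, where $R$ is the cumulative reward, and each child makes its parent's actions more likely.
Their main theorem~\cite[Theorem~2]{NK24} identifies the mean update with a multiple of the gradient of $\lambda=\beta^{-1}\log\E[e^{\beta R}]$.
A companion result~\cite[Theorem~4]{NK24} describes $\lambda$ by a Bellman equation with a Kullback--Leibler (KL) penalty.

Differentiating $\lambda$ takes one line.
The difficulty in the main theorem is that selection couples the agents: the chance of becoming a parent has the total fitness of the population in its denominator.
The proof in~\cite{NK24} determines this denominator.
It applies a law of large numbers to the empirical distribution of policies and histories, derives a deterministic evolution equation for that distribution, and divides the equation by its marginal.
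At this last step the denominator cancels.

In this paper, we cancel it at the start, in the finite population.
We condition on the identity of the parent and on the total fitness $S$ of the other agents.
The mean update is then an explicit function of the single number $S$, and all we need to know about the population is that $S$ is large.
For finite action sets or bounded rewards this is immediate, and the entire proof is one use of Bayes' rule and one limit.
Unbounded rewards require one further use of Markov's inequality, given in the Appendix.
No result of~\cite{NK24} or of the works below is used in our proofs.

\subsection{Related Works}

The link between ancestral learning and the fitness gradient was first proved for a model of type switching~\cite{NK22}, through a variational principle.
The differentiation step in~\cite{NK24}, which we keep, is the likelihood-ratio identity~\cite{Williams}, known in statistics in the form of Fisher's identity.
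Its version for exponential utility appears in~\cite{Maddison}.

When all agents share one policy, selection is sampling-importance resampling, whose limit and finite-size error are well studied~\cite{SG,Skare}.
In that setting, Hernandez et al.~\cite{Hernandez} obtain the gradient of $\lambda$ for bounded rewards from concentration of the denominator.
They also condition on the other samples to treat binary rewards at finite size.
The closest argument to ours is that of Verdun et al.~\cite[Lemma~1]{Verdun}, who separate the chosen sample from the others, use symmetry to normalize its law, and apply Jensen's inequality to the denominator.
The idea of leaving one sample out is therefore not ours.
What we add is to normalize separately for each value of $S$.
For bounded rewards this removes concentration, symmetry and Jensen's inequality together, and so applies to the mixed populations of ARL.

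The identity from which we deduce the Bellman equation is known in KL-regularized control~\cite{Todorov} and is called path consistency in RL~\cite{PCL,TrustPCL}.
We claim no novelty for it.
We derive it directly from the backward probability and observe that it contains~\cite[Theorem~4]{NK24}.

\section{Preliminary}

This section fixes the model, which is that of~\cite{NK24} in lighter notation.

\subsection{Reinforcement Learning}

An episode of a Markov Decision Process (MDP) starts at a fixed state $x_0$.
At times $t=0,\dots,T$, the agent draws an action $a_t$ from $\pi_\theta(\cdot\mid x_t)$ and moves to $x_{t+1}=f_t(x_t,a_t)$.
The policy is differentiable in $\theta$, which ranges over an open subset of $\mathbb{R}^d$.
We let $f_t$ depend on time so that stochastic transitions need no separate proof (see Appendix).
A history $h=(a_0,\dots,a_T)$ determines the states.
Its forward probability, cumulative reward and score are
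\[
\PF(h)=\prod_{t=0}^T\pi_\theta(a_t\mid x_t),\qquad
R(h)=\sum_{t=0}^T\gamma^t r(x_t,a_t),\qquad
g(h)=\sum_{t=0}^T\nabla_\theta\log\pi_\theta(a_t\mid x_t).
\]
For continuous actions, read probabilities as densities, sums as integrals, and pointwise statements as holding almost everywhere.

\subsection{Population Fitness}

Fix $\beta\neq0$.
The fitness of a history is $w(h)=e^{\beta R(h)}$.
The population fitness $\lambda$ and the backward probability $\PB$ are defined by
\[
Z(\theta)=\sum_h w(h)\PF(h),\qquad
\lambda(\theta)=\frac1\beta\log Z(\theta),\qquad
\PB(h)=\frac{w(h)\PF(h)}{Z(\theta)}.
\]
We write $\EF$ and $\EB$ for expectations under $\PF$ and $\PB$.

We assume the usual regularity, which is implicit in~\cite{NK24}: $w$, $g$ and $wg$ are $\PF$-integrable, and $Z$ may be differentiated term by term.
This is automatic for a finite action set.
We have $\nabla_\theta\PF=g\PF$ where $\PF>0$.
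Elsewhere $\nabla_\theta\PF=0$, because $\PF$ is at a minimum.
Hence
\begin{equation}\label{eq:score}
\beta\nabla\lambda(\theta)=\frac{\nabla Z(\theta)}{Z(\theta)}=\frac{\EF[gw]}{\EF[w]}=\EB[g].
\end{equation}

\section{Ancestral Reinforcement Learning: One Generation}

Consider any generation of ARL and condition on the past, so that the parameters $\theta_1,\dots,\theta_N$ of its $N\ge2$ agents are fixed.
The agents produce independent histories $h_1,\dots,h_N$.
A child chooses its parent $I$ according to
\begin{equation}\label{eq:selection}
\Prob(I=i\mid h_1,\dots,h_N)=\frac{w(h_i)}{w(h_1)+\dots+w(h_N)}.
\end{equation}
It inherits $\theta_I$ and updates it to $\theta_I+\alpha\hat g$, where $\alpha$ is the learning rate.
The \emph{ancestral estimator} $\hat g$ is the score $g(h_I)$ of the parent's history, computed at $\theta_I$.

Fix an agent $i$ and write $\theta=\theta_i$.
The expectation studied in~\cite{NK24} is the mean of $\hat g$ among children who inherit $\theta$.
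Agents with the same parameter are interchangeable, so this mean is
\[
\E[\hat g\mid\theta_I=\theta]=\E[\hat g\mid I=i].
\]

\section{Theoretical Basis of ARL: Short Proofs}

We take the two results in their original order.
\begin{enumerate}
\item The mean of the ancestral estimator in a large population is $\beta\nabla\lambda$ (Theorem~\ref{thm:gradient}).
\item The value function of $\lambda$ obeys a KL-regularized Bellman equation (Theorem~\ref{thm:bellman}).
\end{enumerate}

\subsection{Step 1: The gradient theorem from Bayes' rule}

\begin{theorem}\label{thm:gradient}
Let $N\to\infty$ with $\theta_i=\theta$ fixed.
The other parameters may vary with $N$.
Suppose that at least one of the following holds:
\begin{enumerate}
\item[(a)] $w\ge m$ for some constant $m>0$;
\item[(b)] the number of agents with parameter $\theta$ tends to infinity.
\end{enumerate}
Then
\[
\E[\hat g\mid I=i]\longrightarrow\beta\nabla\lambda(\theta).
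\]
\end{theorem}

Condition (b) is the large-population assumption of~\cite{NK24}, so this contains their Theorem~2, with constant of proportionality $\beta$.
Condition (a) holds whenever the action set is finite or the rewards are bounded, and it asks nothing of the other agents.

\begin{proof}
The total fitness $S=\sum_{j\ne i}w(h_j)$ of the other agents is independent of $h_i$.
Given $h_i=h$ and $S=s$, agent $i$ is chosen with probability $w(h)/(w(h)+s)$.
As a function of $h$, this is proportional to $w_s:=w/(1+w/s)$.
By Bayes' rule,
\begin{equation}\label{eq:key}
\Phi(s):=\E[\hat g\mid I=i,\,S=s]=\frac{\EF[g\,w_s]}{\EF[w_s]}
\;\xrightarrow[s\to\infty]{}\;
\frac{\EF[g\,w]}{\EF[w]}=\beta\nabla\lambda(\theta).
\end{equation}
The limit holds by dominated convergence, since $w_s\uparrow w$.
The function $\Phi$ depends neither on $N$ nor on the other agents, and $\E[\hat g\mid I=i]=\E[\Phi(S)\mid I=i]$.
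Under (a) we have $S\ge(N-1)m\to\infty$, which finishes the proof.
Under (b) it remains to discard small values of $S$, which is done in the Appendix.
\end{proof}

In particular, $S/N$ need not converge, and neither need the composition of the population.
The same formula also gives an error bound at every generation of the finite algorithm.

\begin{proposition}\label{prop:rate}
If $0<m\le w\le M$, then for every $N\ge2$ and every choice of the other parameters,
\[
\bigl\|\E[\hat g\mid I=i]-\beta\nabla\lambda(\theta)\bigr\|\le\varepsilon\,\EB\|g\|,
\qquad\text{where }\varepsilon=\frac{M-m}{Nm}.
\]
\end{proposition}

\begin{proof}
Let $s\ge(N-1)m$ and $\rho=1/(w+s)$.
By~\eqref{eq:score} and~\eqref{eq:key},
\[
\Phi(s)-\beta\nabla\lambda(\theta)=\EB\!\left[g\left(\frac{\rho}{\EB[\rho]}-1\right)\right].
\]
Any two values of $\rho$ have ratio at most $(M+s)/(m+s)\le1+\varepsilon$.
Thus the factor in parentheses lies in $[-\varepsilon,\varepsilon]$.
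Now average over $S$ given $I=i$.
\end{proof}

\subsection{Step 2: KL regularization from a ratio of probabilities}

Write $\pi=\pi_\theta$.
The generalized value function of~\cite{NK24} is
\[
V_t(x)=\frac1\beta\log\EF\!\left[\exp\Bigl(\beta\sum_{k=t}^T\gamma^k r(x_k,a_k)\Bigr)\,\middle|\,x_t=x\right],
\]
so that $V_0(x_0)=\lambda(\theta)$ and $V_{T+1}=0$.
Let $\PB^{t}(a\mid x)$ be the probability under $\PB$ that $a_t=a$, given $x_t=x$.
If $x$ cannot be reached at time $t$, both objects refer to the episode started from $x$ at time $t$, and we assume $V_t(x)$ finite.

\begin{theorem}\label{thm:bellman}
For every $t\le T$ and every action $a$ with $\pi(a\mid x)>0$,
\begin{equation}\label{eq:pointwise}
V_t(x)=\gamma^t r(x,a)-\frac1\beta\log\frac{\PB^t(a\mid x)}{\pi(a\mid x)}+V_{t+1}(f_t(x,a)).
\end{equation}
In particular, $V_t(x)$ equals the mean of the right-hand side over $a\sim\PB^t(\cdot\mid x)$, which is the Bellman equation of~\cite[Theorem~4]{NK24}.
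\end{theorem}

\begin{proof}
Let $u=(a_0,\dots,a_{t-1})$ be an initial segment of positive probability that leads to $x$, and put
$c=Z^{-1}\prod_{k<t}\pi(a_k\mid x_k)e^{\beta\gamma^k r(x_k,a_k)}$.
(For an episode started at time $t$, take $u$ empty and $c=e^{-\beta V_t(x)}$.)
Summing $\PB$ over all continuations of $u$, and of $(u,a)$, gives
\[
\PB(u)=c\,e^{\beta V_t(x)},\qquad
\PB(u,a)=c\,\pi(a\mid x)\,e^{\beta\gamma^t r(x,a)+\beta V_{t+1}(f_t(x,a))}.
\]
The ratio $\PB(u,a)/\PB(u)$ depends on $u$ only through $x$, so it equals $\PB^t(a\mid x)$.
Taking logarithms gives~\eqref{eq:pointwise}.
\end{proof}

The quantity averaged in the Bellman equation is thus constant in the action.
This is why the variational formula and the chain rule for KL divergence used in~\cite{NK24} can be omitted.
The proof is unchanged for $T=\infty$, provided that $R$ converges almost surely and $Z$ is finite.

\section{An Exactly Solvable Example}

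We show that the limit in Theorem~\ref{thm:gradient} cannot be replaced by exact proportionality at some large $N$.
A related obstruction with three reward levels appears in~\cite{Hernandez}.

Take one state, $T=0$, and actions $a\in\{1,2,3\}$ with fitness $w(a)=a$.
Let every agent use the policy $\pi_\theta(a)\propto e^{\theta(a)}$ at $\theta=0\in\mathbb{R}^3$.
The score of action $a$ is the $a$-th unit vector minus $(\frac13,\frac13,\frac13)$, so $\beta\nabla\lambda=(-\frac16,0,\frac16)$.
Since $\Prob(I=i)=1/N$, equation~\eqref{eq:selection} shows that the second coordinate of $\E[\hat g\mid I=i]$ is
\[
\frac N9\,\E\!\left[\frac4{S+2}-\frac1{S+1}-\frac3{S+3}\right]
=\frac{2N}9\,\E\!\left[\frac{S}{(S+1)(S+2)(S+3)}\right].
\]
This is positive for every $N\ge2$, so the mean update is never a multiple of $\nabla\lambda$.
Because $N-1\le S\le3(N-1)$, it has exact order $1/N$.
The dependence on $N$ in Proposition~\ref{prop:rate} is therefore sharp.

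\section{Conclusion}

The gradient theorem for ARL follows from looking at one parent.
Its competitors matter only through their total fitness $s$, which replaces $w$ by $w/(1+w/s)$, and this distortion vanishes as $s$ grows.
The Bellman equation follows from the ratio of two consecutive marginals of the backward probability.
Like the original gradient theorem, ours concerns the mean update in one generation, and it does not address convergence of ARL over many generations.

\appendix
\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:gradient} under condition (b)}

This case is needed only when the fitness can be arbitrarily close to zero.
Let $K\to\infty$ be the number of agents with parameter $\theta$.
Write $w=w(h_i)$ and $S=U+U'$, where $U$ is the total fitness of the other $K-1$ agents with parameter $\theta$.
Then $w$, $U$ and $U'$ are independent.
Fix $L>0$, and put $b=\EF[w/(w+L)]>0$ and $q=\EF[e^{-w}]<1$.
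Symmetry among the $K$ agents, and Markov's inequality for $e^{-U}$, give
\begin{align*}
\Prob(I=i)&=\frac1K\,\E\!\left[\frac{w+U}{w+U+U'}\right]\ge\frac bK\,\Prob(U'\le L),\\
\Prob(S\le L)&\le\Prob(U\le L)\,\Prob(U'\le L)\le e^Lq^{K-1}\,\Prob(U'\le L).
\end{align*}
Hence $\Prob(S\le L\mid I=i)\le Ke^Lq^{K-1}/b\to0$.
Also $\|\Phi(s)\|\le\EF\|g\|/b$ for $s\le L$.
Therefore
\[
\limsup_{N\to\infty}\bigl\|\E[\Phi(S)\mid I=i]-\beta\nabla\lambda(\theta)\bigr\|
\le\sup_{s>L}\bigl\|\Phi(s)-\beta\nabla\lambda(\theta)\bigr\|,
\]
and the right-hand side tends to zero as $L\to\infty$, by~\eqref{eq:key}.\qed

\medskip
The assumption $\EF\|g\|<\infty$ serves only to control the mean at finite $N$.
It can be dropped if, as in~\cite{NK24}, one first takes the limit of the law of the parent's history and then takes the mean.
Indeed, the same proof with an indicator function in place of $g$ shows that this law tends to $\PB$, and $\EB[g]=\beta\nabla\lambda(\theta)$ by~\eqref{eq:score}.

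\subsection*{Extension to General MDP}

For stochastic transitions, the algorithm of~\cite{NK24} draws one environment $\omega=(x_0,f_0,f_1,\dots)$ per generation and shares it among all agents.
Here $x_0$ follows the initial distribution, and the $f_t$ are independent random maps such that $f_t(x,a)$ follows the transition kernel.
The agents still draw their actions independently.

Given $\omega$, this is exactly the model of the main text.
Let $\lambda(\theta\mid\omega)$ be its population fitness, and let $\bar\lambda(\theta)=\E_\omega[\lambda(\theta\mid\omega)]$.
With our assumptions imposed for almost every $\omega$, Theorem~\ref{thm:gradient} gives
\[
G(\omega):=\lim_{N\to\infty}\E[\hat g\mid I=i,\,\omega]=\beta\nabla\lambda(\theta\mid\omega),
\qquad\text{and hence}\qquad
\E_\omega[G(\omega)]=\beta\nabla\bar\lambda(\theta).
\]
As in~\cite{NK24}, the average is over the law from which $\omega$ is drawn, and the second identity assumes that $\nabla$ commutes with $\E_\omega$.
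This is automatic for finite state and action sets.
The two identities are their Theorem~9.
Likewise, Theorem~\ref{thm:bellman} applied to each $\omega$ gives their Theorem~10, and its average over $\omega$ is their Theorem~11.

\end{document}
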